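\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\rank}{rank}

\title{The Ambiguity Kernel of Blind Deconvolution:\\ A Proof by One Pivot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind deconvolution asks for two signals given only their convolution.
Its ambiguities are encoded by the matrices of rank at most two whose anti-diagonals all sum to zero.
Choudhary and Mitra gave a parametric and recursive description of this set, proved by a case analysis and an induction on the number of rows.
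We prove their theorem in full with a single step of Gaussian elimination at a corner of the matrix.
The proof uses no induction and gives the representation by an explicit formula.
Separately, we show that the matrices missed by the description form a set of codimension exactly one in the kernel, which answers a question of the same authors.
We also record a short proof of their almost everywhere unidentifiability theorem by the classical exchange of polynomial zeros.
\end{abstract}

\begin{IEEEkeywords}
Blind deconvolution, rank two null space, Gaussian elimination, identifiability
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ecovering} two unknown signals from their linear convolution is a basic task in channel estimation and image restoration, and its solution is seldom unique.
Two pairs $(\bm x,\bm y)$ and $(\bm x',\bm y')$ give the same observation exactly when every anti-diagonal of $\bm x\bm y^\T-\bm x'(\bm y')^\T$ sums to zero.
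The matrices of rank at most two with this property form the \emph{ambiguity kernel}, or rank two null space, of convolution.
The main theorem of Choudhary and Mitra~\cite[Theorem~1]{CM1} states that, outside an exceptional set, each such matrix either belongs to an explicit family or is built from a kernel element with one row and one column fewer.
The purpose of this paper is to give a simpler proof of that theorem.

\subsection{A Numerical Example and Intuition}
\label{sec:example}
The matrix on the left below has rank two, and its anti-diagonal sums vanish.
Its bottom left entry is $1$.
Subtracting the product of its first column and its last row gives the decomposition
\begin{equation}
\begin{bmatrix} 0&-2&-3&-1\\ 2&2&-3&-3\\ 1&4&3&0\end{bmatrix}
=
\begin{bmatrix} 0&-2&-3&-1\\ 0&-6&-9&-3\\ 0&0&0&0\end{bmatrix}
+
\begin{bmatrix} 0&0&0&0\\ 2&8&6&0\\ 1&4&3&0\end{bmatrix},
\end{equation}
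in which the product is the last term.
Both terms have rank one.
The first occupies the upper right $2\times3$ block and the second the lower left one.
Sliding the two blocks onto each other moves entries only along anti-diagonals, and so produces a smaller kernel element,
\begin{equation}
\begin{bmatrix} -2&-3&-1\\ -6&-9&-3\end{bmatrix}
+\begin{bmatrix} 2&8&6\\ 1&4&3\end{bmatrix}
=\begin{bmatrix} 0&5&5\\ -5&-5&0\end{bmatrix}.
\end{equation}
This is the recursion of~\cite{CM1}.
The general proof is the same calculation.

\subsection{Related Work}
The treatment of blind deconvolution as rank one matrix recovery was developed in~\cite{AMR,ARR}.
The explicit family in the kernel appears in~\cite[Proposition~2]{CM0}, and the recursive description in~\cite{CM1}.
The sequel~\cite{CM2} applies the explicit family to sparse signals.
The same authors later published a journal article on this null space~\cite{CM3}, which we have not been able to consult.
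All numbering and comparisons below refer to~\cite{CM1}, which contains the only earlier proof of the kernel theorem that we know.

That proof~\cite[Appendix~B]{CM1} first seeks a decomposition into two blocks of rank one and then slides the blocks together.
We keep this plan and the sliding identity.
Nearly all the work in~\cite{CM1} lies in finding the decomposition.
A basis of the column space is constructed in two cases, and it yields the decomposition if the first row is non-zero.
A zero first row is handled by an induction with two further cases and a separate base case.
We replace all of this by one pivot.
The fact that a pivot lowers the rank is classical, being the simplest instance of Wedderburn's rank reduction formula~\cite{Wed,CFG}, and we prove it where it is used.

It has long been known that convolution ambiguities come from redistributing polynomial zeros.
Walk, Jung, Pfander and Hassibi~\cite[Section~II]{WJPH} give a systematic account over the complex field.
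Our proof of the unidentifiability theorem combines this idea with the existence of real zeros in odd degree, which is also used in~\cite[Appendix~D]{CM1}.
We claim no new idea for that proof.
Likewise, the coprimality argument in Appendix~\ref{app:dim} is standard in blind channel identification~\cite{XLTK}.

\subsection{Contributions and Organization}
The paper makes two contributions.
\begin{enumerate}
\item We prove all four parts of~\cite[Theorem~1]{CM1}.
The entire proof consists of the identities \eqref{eq:corners} and \eqref{eq:slide}, Lemma~\ref{lem:pivot}, and Appendix~\ref{app:kernel}.
\item We compute the Hausdorff dimensions of the kernel and of the set that the theorem misses.
This is not needed for the theorem.
It justifies calling the description measure theoretically tight, a claim that rests on parameter counting in~\cite{CM1} (see~\cite[Section~I-A]{CM2}).
\end{enumerate}
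Section~\ref{sec:model} fixes the model.
Section~\ref{sec:kernel} treats the kernel, Section~\ref{sec:unident} treats unidentifiability, and Section~\ref{sec:conclusion} concludes.
Deferred proofs are in Appendices~\ref{app:kernel}--\ref{app:unident}.
No result of~\cite{CM1} is assumed.

\subsection{Notational Conventions}
Column vectors and matrices are written in lowercase and uppercase boldface, respectively.
Indices start at $1$, and a colon denotes a range, so that $\bm Q(i,:)$ is a row of $\bm Q$ and $\bm Q(:,j)$ is a column.
The sizes of zero blocks are determined by context.
The symbol $\dim$ denotes Hausdorff dimension.

\section{System Model}
\label{sec:model}

\subsection{The Blind Deconvolution Problem}
An unknown pair $(\bm x,\bm y)$ in a known set $\cK\subseteq\R^m\times\R^n$ is observed through $\bm x\star\bm y\in\R^{m+n-1}$, where
\begin{equation}
(\bm x\star\bm y)(l)=\sum_{i+j=l+1}\bm x(i)\,\bm y(j).
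\end{equation}
To $\bm w\in\R^d$ we attach the polynomial $\hat w(t)=\sum_{j=1}^d\bm w(j)\,t^{d-j}$.
This identifies $\R^d$ with the real polynomials of degree less than $d$, and the polynomial attached to $\bm x\star\bm y$ is $\hat x\hat y$.

\begin{definition}[Identifiability~\cite{CM1}]
\label{def:ident}
A pair $(\bm x,\bm y)\in\cK$ is \emph{identifiable} if every pair in $\cK$ with the same convolution has the form $(\alpha\bm x,\bm y/\alpha)$ with $\alpha\neq0$.
\end{definition}

\subsection{Lifting and Anti-Diagonal Sums}
For a matrix $\bm W$ of any size, let $\sS(\bm W)$ be its vector of anti-diagonal sums, $\sS(\bm W)(l)=\sum_{i+j=l+1}\bm W(i,j)$.
This is the lifted convolution map: it is linear, and $\sS(\bm x\bm y^\T)=\bm x\star\bm y$.
The first and last anti-diagonals have one entry each, so for $\bm Q\in\R^{m\times n}$,
\begin{equation}
\sS(\bm Q)=\bm 0\quad\Longrightarrow\quad\bm Q(1,1)=\bm Q(m,n)=0.
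\label{eq:corners}
\end{equation}
For $m,n\ge2$ and $\bm A,\bm B\in\R^{(m-1)\times(n-1)}$, put
\begin{equation}
\sT(\bm A,\bm B)\triangleq
\begin{bmatrix}\bm 0&\bm A\\ 0&\bm 0^\T\end{bmatrix}
+\begin{bmatrix}\bm 0^\T&0\\ \bm B&\bm 0\end{bmatrix}\in\R^{m\times n}.
\end{equation}
Either placement raises the index sum $i+j$ of every entry by one.
Hence, as in~\cite[Section~II-C]{CM1},
\begin{equation}
\sS\bigl(\sT(\bm A,\bm B)\bigr)=\begin{bmatrix}0\\ \sS(\bm A+\bm B)\\ 0\end{bmatrix}.
\label{eq:slide}
\end{equation}

\section{Parameterizing the Rank Two Null Space}
\label{sec:kernel}
The ambiguity kernel, written $\cN(\sS_{(m,n)},2)$ in~\cite{CM1}, is
\begin{equation}
\cN(m,n)\triangleq\bigl\{\bm Q\in\R^{m\times n}\bigm|\rank\bm Q\le2,\ \sS(\bm Q)=\bm 0\bigr\}.
\end{equation}
We say that a matrix \emph{splits} if it equals $\sT(\bm A,\bm B)$ for some $\bm A$ and $\bm B$ of rank at most one.
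This is the factored form used in~\cite{CM1}, because
\begin{equation}
\sT(\bm u\bm v^\T,\bm u_*\bm v_*^\T)=
\begin{bmatrix}\bm u\\0\end{bmatrix}\begin{bmatrix}0&\bm v^\T\end{bmatrix}
+\begin{bmatrix}0\\ \bm u_*\end{bmatrix}\begin{bmatrix}\bm v_*^\T&0\end{bmatrix}
\label{eq:factored}
\end{equation}
for $\bm u,\bm u_*\in\R^{m-1}$ and $\bm v,\bm v_*\in\R^{n-1}$.
The next lemma is the calculation of Section~\ref{sec:example}.

\begin{lemma}
\label{lem:pivot}
Let $m,n\ge2$, and let $\bm Q\in\R^{m\times n}$ satisfy $\rank\bm Q\le2$ and $\bm Q(1,1)=\bm Q(m,n)=0$.
If $\bm Q(m,1)\ne0$ or $\bm Q(1,n)\ne0$, then $\bm Q$ splits.
\end{lemma}

\begin{IEEEproof}
Label the corners $(m,1)$ and $(1,n)$ as $(i,j)$ and $(i',j')$, in an order for which $\bm Q(i,j)\ne0$.
Set
\begin{equation}
\bm C=\frac{\bm Q(:,j)\,\bm Q(i,:)}{\bm Q(i,j)},\qquad \bm D=\bm Q-\bm C.
\label{eq:pivot}
\end{equation}
Row $i$ and column $j$ of $\bm D$ vanish.
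The column space of $\bm D$ lies in that of $\bm Q$ but omits $\bm Q(:,j)$, whose $i$th entry is non-zero.
Hence $\rank\bm D\le1$.
Row $i'$ and column $j'$ of the rank one matrix $\bm C$ vanish, because $\bm Q(i',j)$ and $\bm Q(i,j')$ are the zero entries $\bm Q(1,1)$ and $\bm Q(m,n)$ in some order.

Thus one of $\bm C,\bm D$ has zero last row and first column, and the other has zero first row and last column.
Deleting these rows and columns leaves the required $\bm A$ and $\bm B$.
\end{IEEEproof}

For $m,n\ge2$, the exceptional, parametric and recursive sets of~\cite{CM1} are
\begin{align}
\cM(m,n)&\triangleq\bigl\{\bm Q\in\cN(m,n)\bigm|\bm Q(m,1)=\bm Q(1,n)=0\bigr\},\\
\cN_0(m,n)&\triangleq\bigl\{\sT(\bm u\bm v^\T,-\bm u\bm v^\T)\bigm|\bm u\in\R^{m-1},\ \bm v\in\R^{n-1}\bigr\},\\
\cN_2(m,n)&\triangleq\bigl\{\sT(\bm u\bm v^\T,\bm u_*\bm v_*^\T)\bigm|\bm u\bm v^\T+\bm u_*\bm v_*^\T\in\cN(m-1,n-1)\setminus\{\bm 0\}\bigr\}.
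\end{align}

\begin{theorem}[{Choudhary and Mitra~\cite[Theorem~1]{CM1}}]
\label{thm:kernel}
The ambiguity kernel has the following properties.
\begin{enumerate}
\item For $m,n\ge1$, $\cN(1,n)=\{\bm 0\}$ and $\cN(m,1)=\{\bm 0\}$.
\item For $m,n\ge2$, $\cN(2,n)=\cN_0(2,n)$ and $\cN(m,2)=\cN_0(m,2)$.
\item For $m,n\ge3$, $\cN_0(m,n)\cup\cN_2(m,n)\subseteq\cN(m,n)$.
\item For $m,n\ge3$, $\cN(m,n)\setminus\cM(m,n)=\bigl(\cN_0(m,n)\cup\cN_2(m,n)\bigr)\setminus\cM(m,n)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:kernel}.
\end{IEEEproof}

The proof is valid over any field, and \eqref{eq:pivot} computes the representation.
Only the first and last of the $m+n-1$ anti-diagonal equations are needed to split $\bm Q$.
The others pass unchanged to the smaller matrix $\bm A+\bm B$.

We next measure the set that the description misses,
\begin{equation}
\cE(m,n)\triangleq\cN(m,n)\setminus\bigl(\cN_0(m,n)\cup\cN_2(m,n)\bigr).
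\end{equation}

\begin{proposition}
\label{prop:dim}
For $m,n\ge3$,
\[
\dim\cN(m,n)=m+n-3,\qquad \dim\cM(m,n)=\dim\cE(m,n)=m+n-4.
\]
\end{proposition}

\begin{IEEEproof}
Appendix~\ref{app:dim}.
\end{IEEEproof}

For square matrices, this replaces the bound $\dim\cE(n,n)\ge n-1$ of~\cite[Proposition~2]{CM1} by the exact value $2n-4$.
For $m\neq n$, it is asked in~\cite{CM1} whether $\cM(m,n)$ is non-empty.
Since $\bm 0\in\cM(m,n)$, we read this as asking whether $\cM(m,n)$ really has to be removed in Part~4.
Proposition~\ref{prop:dim} shows that the equality fails without the removal for all $m,n\ge3$.

\section{An Unidentifiability Result}
\label{sec:unident}
The other principal result of~\cite{CM1} concerns individual signal pairs.
We state it with an explicit exceptional set.

\begin{theorem}[{cf.~\cite[Theorem~2]{CM1}}]
\label{thm:unident}
Let $m,n\ge2$ be even, and let $\cK=\{\bm w\in\R^m\mid\bm w(1)\ne0\}\times\R^n$.
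For every $\bm x\in\R^m$ with $\bm x(1)\neq0$, there are two hyperplanes in $\R^n$ such that $(\bm x,\bm y)$ is unidentifiable whenever $\bm y$ lies on neither.
In particular, $(\bm x,\bm y)$ is unidentifiable for almost every $\bm y$ under any measure that is absolutely continuous with respect to Lebesgue measure on $\R^n$.
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:unident}.
\end{IEEEproof}

The proof in~\cite{CM1} goes through a trigonometric decomposition~\cite[Lemma~2]{CM1} whose hypotheses also require $\bm x(m)\neq0$.
That condition is included when the theorem is restated in~\cite[Theorem~1]{CM2}.
It is not needed here.

\section{Conclusions}
\label{sec:conclusion}
The recursion in the ambiguity kernel of blind deconvolution is one step of Gaussian elimination.
Two opposite corners of a kernel element are always zero, and a non-zero pivot at either remaining corner separates the matrix into two shifted blocks of rank one.
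The step is unavailable only when all four corners vanish.
For $m,n\ge3$, this happens on a subset of codimension one in the kernel.

\appendices

\section{Proof of Theorem~\ref{thm:kernel}}
\label{app:kernel}
Let $m,n\ge2$.
If $\bm A$ and $\bm B$ have rank at most one, then $\sT(\bm A,\bm B)$ and $\bm A+\bm B$ have rank at most two.
By \eqref{eq:slide}, $\sT(\bm A,\bm B)\in\cN(m,n)$ if and only if $\bm A+\bm B\in\cN(m-1,n-1)$.
A zero sum gives $\cN_0(m,n)$ and a non-zero sum gives $\cN_2(m,n)$, so
\begin{equation}
\cN_0(m,n)\cup\cN_2(m,n)=\{\bm Q\in\cN(m,n)\mid\bm Q\text{ splits}\}.
\label{eq:union}
\end{equation}
This proves Part~3.
By \eqref{eq:corners} and Lemma~\ref{lem:pivot}, every element of $\cN(m,n)\setminus\cM(m,n)$ splits, which proves Part~4.

Part~1 holds because each anti-diagonal of a single row or column has only one entry.
Consequently $\cN_2(m,n)$ is empty if $m=2$ or $n=2$.
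In those sizes, \eqref{eq:corners} shows that every $\bm Q\in\cN(m,n)$ splits into its two rows or its two columns:
\[
\bm Q=\sT\bigl(\bm Q(1,2:n),\,\bm Q(2,1:n-1)\bigr)
\quad\text{or}\quad
\bm Q=\sT\bigl(\bm Q(1:m-1,2),\,\bm Q(2:m,1)\bigr),
\]
respectively.
Part~2 now follows from \eqref{eq:union}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:dim}}
\label{app:dim}
Put $d=m+n-3$.
We use the following standard properties of Hausdorff dimension~\cite{Mat}.
The dimension of a countable union is the supremum of the dimensions of its members.
Locally Lipschitz maps do not increase dimension.
A non-empty open subset of $\R^r$ has dimension $r$.
It follows that the zero set of a non-zero polynomial $f$ on $\R^r$ has dimension at most $r-1$, since it is covered by the finitely many smooth hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne\bm 0\}$, where $\beta$ is a multi-index with $|\beta|<\deg f$.

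Theorem~\ref{thm:kernel} gives $\cE(m,n)\subseteq\cM(m,n)$.
It therefore suffices to bound $\cN$ and $\cM$ from above, and $\cN$ and $\cE$ from below.

\subsection{Upper Bounds}
For $1\le k<\min(m,n)$, $\bm g\in\R^{m-k}$, $\bm h\in\R^{n-k}$ and $\bm p,\bm q\in\R^{k+1}$, the matrix
\begin{equation}
\bm Q=(\bm g\star\bm p)(\bm h\star\bm q)^\T-(\bm g\star\bm q)(\bm h\star\bm p)^\T
\label{eq:param}
\end{equation}
lies in $\cN(m,n)$, because polynomial multiplication is commutative and associative.

Conversely, let $\bm Q\in\cN(m,n)$ be non-zero.
Its rank is two, since a product of non-zero polynomials is non-zero.
Write $\bm Q=\bm x_1\bm y_1^\T-\bm x_2\bm y_2^\T$, so that $\bm x_1,\bm x_2$ are linearly independent and $\hat x_1\hat y_1=\hat x_2\hat y_2$.
Removing a greatest common divisor gives $\hat x_1=\hat g\hat p$ and $\hat x_2=\hat g\hat q$, with $\hat p,\hat q$ coprime and linearly independent.
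Then $\hat p\hat y_1=\hat q\hat y_2$ forces $\hat y_1=\hat h\hat q$ and $\hat y_2=\hat h\hat p$ for some polynomial $\hat h\neq0$.
With $k=\max(\deg\hat p,\deg\hat q)\ge1$, we have $\deg\hat g<m-k$ and $\deg\hat h<n-k$.
Thus $\bm Q$ has the form \eqref{eq:param}, with $\bm g\ne\bm 0$ and $\bm p,\bm q$ linearly independent.

The right side of \eqref{eq:param} is bilinear and alternating in $(\bm p,\bm q)$.
Changing the basis of their span, or rescaling $\bm g$, therefore multiplies it by a non-zero scalar, which can be absorbed into $\bm h$.
So we may assume that two rows of $[\bm p,\bm q]$ form the $2\times2$ identity matrix and that one entry of $\bm g$ equals $1$.
The number of entries left free is
\[
2(k-1)+(m-k-1)+(n-k)=d.
\]
Hence $\cN(m,n)$ is covered by the images of finitely many polynomial maps $F\colon\R^d\to\cN(m,n)$, one for each choice of $k$, of the two rows and of the entry.
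This gives $\dim\cN(m,n)\le d$.

For each such $F$, consider the corner entry
\[
\bm Q(m,1)=\bm g(m-k)\,\bm h(1)\,\bigl(\bm p(k+1)\bm q(1)-\bm q(k+1)\bm p(1)\bigr)
\]
as a polynomial on $\R^d$.
Each of the first two factors is a free variable or the constant $1$.
The third factor is not identically zero either.
Indeed, the matrix with rows $(1,l)$, $1\le l\le k+1$, has no zero $2\times2$ minor, and multiplying it on the right by the inverse of the submatrix in the two chosen rows gives an admissible $[\bm p,\bm q]$ with the same property.
Thus $F^{-1}(\cM(m,n))$ lies in the zero set of a non-zero polynomial, and $\dim\cM(m,n)\le d-1$.

\subsection{Lower Bounds}
Take $\bm Q=\sT(\bm u\bm v^\T,-\bm u\bm v^\T)\in\cN(m,n)$ with $\bm u(1)=1$.
The $d$ entries $\bm Q(1,2:n)=\bm v^\T$ and $\bm Q(3:m,1)=-\bm v(1)\,\bm u(2:m-1)$ take all values with $\bm Q(1,2)\ne0$.
So a coordinate projection of $\cN(m,n)$ contains a non-empty open subset of $\R^d$, and $\dim\cN(m,n)\ge d$.

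For $\cE(m,n)$, we extend the $3\times3$ case of the skew-symmetric example in~\cite[Appendix~C]{CM1}.
In \eqref{eq:param}, take $k=2$, $\bm p=(1,0,\lambda)^\T$ and $\bm q=(0,1,0)^\T$, with $\lambda\ne0$, $\bm g(1)=1$ and $\bm h(n-2)\ne0$.
Then
\begin{equation}
\bm Q(1,:)=(0,\bm h^\T,0),\qquad \bm Q(:,n)=-\lambda\,\bm h(n-2)\,(0,\bm g^\T,0)^\T.
\label{eq:border}
\end{equation}
The first row and last column are non-zero, yet they meet in a zero entry.
This is impossible in a matrix of the form \eqref{eq:factored}, where the first row is $\bm u(1)(0,\bm v^\T)$, the last column is $\bm v(n-1)(\bm u^\T,0)^\T$, and their common entry is $\bm u(1)\bm v(n-1)$.
So $\bm Q$ does not split, and $\bm Q\in\cE(m,n)$ by \eqref{eq:union}.
By \eqref{eq:border}, the $d-1$ entries $\bm Q(1,2:n-1)$ and $\bm Q(2:m-1,n)$ take all values with $\bm Q(1,n-1)\ne0$ and $\bm Q(2,n)\ne0$.
Hence $\dim\cE(m,n)\ge d-1$.\hfill$\blacksquare$

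\section{Proof of Theorem~\ref{thm:unident}}
\label{app:unident}
Since $\bm x(1)\ne0$, the polynomial $\hat x$ has odd degree $m-1$, and so has a real zero $a$.
The equations $\bm y(1)=0$ and $\hat y(a)=0$ define two hyperplanes in $\R^n$; the second is non-trivial because $\bm y(n)$ has coefficient $1$.
Let $\bm y$ lie on neither.
Then $\hat y$ has odd degree $n-1$, and so has a real zero $b$, necessarily different from $a$.
The polynomials
\[
\hat x(t)\,\frac{t-b}{t-a}\qquad\text{and}\qquad\hat y(t)\,\frac{t-a}{t-b}
\]
have the same degrees and leading coefficients as $\hat x$ and $\hat y$, and their product is $\hat x\hat y$.
They therefore define a pair in $\cK$ with convolution $\bm x\star\bm y$.
Since $a\ne b$, the first is not a scalar multiple of $\hat x$.
Hence $(\bm x,\bm y)$ is unidentifiable.
The last assertion of the theorem holds because hyperplanes have Lebesgue measure zero.\hfill$\blacksquare$

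\end{document}
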